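\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{An elementary local convergence analysis of the\\ Gauss--Newton method under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the local convergence theorem of Ferreira, Gon\c calves and Oliveira for the Gauss--Newton method under a majorant condition. The perturbation theory of the Moore--Penrose inverse is replaced by a bound on the angle between two vectors, and uniqueness follows from Pythagoras' theorem. The argument also removes a factor $\sqrt2$ and one hypothesis from the theorem. As a consequence, the original convergence radius, which is optimal for zero residual, is not optimal for any fixed nonzero residual.
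\end{abstract}

\noindent{\bf Keywords:} Nonlinear least squares; Gauss--Newton method; majorant condition; local convergence.

\section{Introduction}\label{sec:int}
Let $\Omega\subseteq\mathbb R^n$ be open, let $m\ge n$, and let $F:\Omega\to\mathbb R^m$ be continuously differentiable. The Gauss--Newton method approaches the nonlinear least squares problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\ \tfrac12\|F(x)\|^2
\end{equation}
through the iteration
\begin{equation}\label{eq:gn}
x_{k+1}=G(x_k),\qquad G(x):=x-[F'(x)^TF'(x)]^{-1}F'(x)^TF(x).
\end{equation}
Its local convergence is classical when $F'$ is Lipschitz continuous \cite{DS}. Explicit convergence balls were obtained for analytic functions by Dedieu and Shub \cite{DSh}, and under Wang's condition \cite{Wang} by Li, Zhang and Jin \cite{LZJ} and by Chen and Li \cite{CL}. Ferreira, Gon\c calves and Oliveira \cite[Theorem~7]{FGO} covered the Lipschitz and analytic cases at once by means of a majorant function.

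The difficulty lies in the effect of the residual $F(x_*)$ at a solution $x_*$. Write $A=F'(x_*)$ and $J=F'(x)$. The proof in \cite{FGO} controls this effect by quoting the bound
\begin{equation}\label{eq:wedin}
\|J^\dagger-A^\dagger\|\le\frac{\sqrt2\,\|A^\dagger\|^2\|J-A\|}{1-\|A^\dagger\|\|J-A\|}
\end{equation}
from the perturbation theory of Moore--Penrose inverses \cite{Stewart,Wedin}. The later extensions \cite{FGO2,SV} quote the same bound, while \cite{Gon} is confined to zero residual. One can avoid \eqref{eq:wedin} by estimating $(J^TJ)^{-1}$, in the manner of \cite{DS}, but this squares the denominator and does not recover the theorem.

The aim of this paper is to prove the theorem with no matrix perturbation theory at all. We take the inner product of the normal equations with the new error $u=G(x)-x_*$. The residual is orthogonal to $Au$, hence nearly orthogonal to $Ju$, and this gives the error estimate at once, with $1$ in place of $\sqrt2$. For uniqueness, we compare $\|F(y)\|$ with $\|F(x_*)\|$ by Pythagoras' theorem.

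Exploiting the orthogonality of the residual is an idea from Wedin's analysis of linear least squares \cite{Wedin} (see also \cite[Chapter~20]{Higham}), and the linear estimate inside Lemma~\ref{lem:step} is a form of his bound. Its usual proof goes through a norm identity for the projectors onto the ranges of $A$ and $J$; here two vectors suffice. The integral remainders and the monotonicity of the scalar coefficients are standard and appear in \cite{FGO}. The cycling example is also taken from there (compare \cite{Wang,Fer}). All of these are proved below.

Section~\ref{sec:not} fixes the notation and proves the one auxiliary lemma. The theorem is stated in Section~\ref{sec:main}. Section~\ref{sec:maj} deals with the majorant function, Section~\ref{sec:rel} with a single step of the method, and Section~\ref{sec:opt} with optimality and uniqueness. The proof is completed in Section~\ref{sec:proof}, and two special cases are recorded in Section~\ref{sec:special}.

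\subsection{Notation and an auxiliary result}\label{sec:not}
Vectors carry the Euclidean norm and matrices the induced norm. The open ball with center $x$ and radius $\delta$ is $B(x,\delta)$, and $D^+$ denotes the right derivative. For $A\in\mathbb R^{m\times n}$ of rank $n$ we put $A^\dagger:=(A^TA)^{-1}A^T$. Since $A^\dagger A=I$ and $A^\dagger(A^\dagger)^T=(A^TA)^{-1}$,
\begin{equation}\label{eq:dagger}
\|u\|\le\|A^\dagger\|\,\|Au\|\quad(u\in\mathbb R^n),\qquad\qquad \|(A^TA)^{-1}\|=\|A^\dagger\|^2 .
\end{equation}
The following is a familiar fact of plane geometry: if $\|b-a\|\le\theta\|a\|$, the angle between $a$ and $b$ has sine at most $\theta$.

\begin{lemma}\label{lem:angle}
Let $a,b,w\in\mathbb R^m$ and $\theta\ge0$. If $\langle a,w\rangle=0$ and $\|b-a\|\le\theta\|a\|$, then $|\langle b,w\rangle|\le\theta\|b\|\|w\|$.
\end{lemma}
\begin{proof}
If $a=0$, then $b=0$. Otherwise put $\lambda=\|b\|^2/\|a\|^2$. Expanding the squares gives $\|b-\lambda a\|^2=\lambda\|a-b\|^2\le\theta^2\|b\|^2$. Now apply the Cauchy--Schwarz inequality to $\langle b,w\rangle=\langle b-\lambda a,w\rangle$.
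\end{proof}

\section{Local analysis of the Gauss--Newton method}\label{sec:main}
We state the theorem with a parameter $\omega\ge1$. The choice $\omega=\sqrt2$ gives the constants of \cite{FGO}, and $\omega=1$ gives the strongest result.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq\mathbb R^n$ be open, $m\ge n$, and $F:\Omega\to\mathbb R^m$ continuously differentiable. Fix $x_*\in\Omega$, $R>0$ and $\omega\ge1$. Assume that $F'(x_*)$ has full rank and that $F'(x_*)^TF(x_*)=0$, as is the case when $x_*$ solves \eqref{eq:p}. Put
\[
c:=\|F(x_*)\|,\qquad \beta:=\|F'(x_*)^\dagger\|,\qquad \kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
\]
Let $f:[0,R)\to\mathbb R$ be continuously differentiable, with
\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$, and
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
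\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $\omega\,c\,\beta^2D^+f'(0)<1$.
\end{itemize}
Define the functions
\begin{gather*}
Q(t):=\frac{\beta[tf'(t)-f(t)]}{t^2[1-\beta(f'(t)+1)]},\qquad
L(t):=\frac{c\beta^2[f'(t)+1]}{t[1-\beta(f'(t)+1)]},\\
q(t):=tQ(t)+\omega L(t),\qquad
p(t):=\beta\,\frac{f(t)+t}{t}+c\beta^2\,\frac{f'(t)+1}{t},
\end{gather*}
and the constants
\begin{gather*}
\nu:=\sup\{t\in[0,R):\beta[f'(t)+1]<1\},\qquad \rho:=\sup\{t\in(0,\nu):q(t)<1\},\\
r:=\min\{\kappa,\rho\},\qquad \sigma:=\sup\{t\in(0,\kappa):p(t)<1\}.
\end{gather*}
These constants are positive, and the following statements hold.
\begin{itemize}
\item[{\bf i)}] If $0<t_0:=\|x_0-x_*\|<r$, then the sequence \eqref{eq:gn} is well defined, stays in $B(x_*,r)$, converges to $x_*$, and satisfies
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le Q(t_0)\|x_k-x_*\|^2+L(t_0)\|x_k-x_*\|,\qquad k=0,1,\ldots.
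\end{equation}
\item[{\bf ii)}] Suppose that $\rho<\kappa$ and $q(\rho)=1$. If $c=0$, then $r=\rho$ is the best possible convergence radius. If $c>0$ and $\omega>1$, it is not: the choice $\omega=1$ gives a strictly larger one.
\item[{\bf iii)}] If $0<\|y-x_*\|<\sigma$, then $\|F(y)\|>\|F(x_*)\|$. In particular, $B(x_*,\sigma)$ contains no solution of \eqref{eq:p} other than $x_*$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\omega=\sqrt2$ the constants $\nu$, $\rho$, $r$ and $\sigma$ are exactly those of \cite[Theorem~7]{FGO}, since the number $\beta_0=\|[F'(x_*)^TF'(x_*)]^{-1}\|$ used there equals $\beta^2$ by \eqref{eq:dagger}. The error estimate of that theorem is \eqref{eq:rate} with the larger coefficient $\sqrt2L(t_0)$ in place of $L(t_0)$. Its uniqueness statement follows from {\bf iii}, and its extra hypothesis {\bf h4}, namely $2c\beta_0D^+f'(0)<1$, is not needed.
\end{remark}

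\begin{remark}
In \cite{FGO} the optimality of $\rho$ is stated without a restriction on $c$, but its proof \cite[Lemma~16]{FGO} sets $c=0$. Item {\bf ii} contains what is proved there. It also shows that the claim is false when read for a prescribed $c>0$. We do not determine the optimal radius in that case.
\end{remark}

For the rest of this section the hypotheses of Theorem~\ref{th:main} are in force. We write $A:=F'(x_*)$ and $w:=F(x_*)$, so that $\|w\|=c$ and $w$ is orthogonal to the range of $A$.

\subsection{The majorant function}\label{sec:maj}
The function $g:=f'+1$ is continuous, convex and strictly increasing, and $g(0)=0$. Put
\begin{equation}\label{eq:ed}
\begin{aligned}
e(t)&:=tf'(t)-f(t)=t\int_0^1[g(t)-g(\tau t)]\,d\tau,\\
d(t)&:=f(t)+t=t\int_0^1g(\tau t)\,d\tau\le\tfrac12\,t\,g(t).
\end{aligned}
\end{equation}
The last inequality holds because $g(\tau t)\le\tau g(t)$.

\begin{proposition}\label{pr:scalar}
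The constants $\kappa,\nu,\rho,\sigma$ are positive, and $Q$ and $L$ are nonnegative and nondecreasing on $(0,\nu)$. Moreover, $q<1$ on $(0,\rho)$ and $p<1$ on $(0,\sigma)$.
\end{proposition}
\begin{proof}
Openness of $\Omega$ gives $\kappa>0$, and the properties of $g$ give $\nu>0$ and $\beta g<1$ on $(0,\nu)$. For $0\le\tau<1$, the slope of the convex function $g$ over $[\tau t,t]$ is nondecreasing in $t$. With \eqref{eq:ed}, this shows that $g(t)/t$, $e(t)/t^2$ and $d(t)/t$ are nonnegative and nondecreasing. Hence so are $Q$, $L$ and $q$ on $(0,\nu)$, and $p$ on $(0,\kappa)$. As $t\downarrow0$, the terms $tQ(t)$ and $d(t)/t$ tend to $0$, so $q(t)\to\omega c\beta^2D^+f'(0)$ and $p(t)\to c\beta^2D^+f'(0)$. Both limits are less than $1$ by {\bf h3}. Thus $\rho,\sigma>0$, and monotonicity gives the last assertion.
\end{proof}

\subsection{Relationship of the majorant function with the iteration map}\label{sec:rel}
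The next lemma is the core of the proof.

\begin{lemma}\label{lem:step}
If $0<t:=\|x-x_*\|<\min\{\nu,\kappa\}$, then $G(x)$ is well defined and
\[
\|G(x)-x_*\|\le Q(t)\,t^2+L(t)\,t .
\]
\end{lemma}
\begin{proof}
Put $J=F'(x)$ and $\theta=\beta g(t)<1$. By \eqref{eq:maj} with $\tau=0$ and by \eqref{eq:dagger}, every $u\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:J}
\|Ju-Au\|\le g(t)\|u\|\le\theta\|Au\|,\qquad\text{and so}\qquad \|Ju\|\ge(1-\theta)\|Au\|\ge\frac{1-\theta}{\beta}\|u\|.
\end{equation}
Thus $J$ has full rank and $G(x)$ is defined. By \eqref{eq:maj} and \eqref{eq:ed}, the vector
\[
z:=w-F(x)+J(x-x_*)=\int_0^1[J-F'(x_*+\tau(x-x_*))](x-x_*)\,d\tau
\]
has norm at most $e(t)$.

Now take $u=G(x)-x_*$. The definition of $G$ says that $F(x)+J(G(x)-x)=Ju+w-z$ is orthogonal to the range of $J$. Hence, by Lemma~\ref{lem:angle} with $a=Au$ and $b=Ju$,
\[
\|Ju\|^2=\langle Ju,z\rangle-\langle Ju,w\rangle\le[e(t)+\theta c]\,\|Ju\|.
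\]
Together with \eqref{eq:J}, this gives $\|u\|\le\beta[e(t)+\theta c]/(1-\theta)=Q(t)t^2+L(t)t$.
\end{proof}

\subsection{Optimality of the radius and uniqueness}\label{sec:opt}
The two lemmas of this section are items {\bf ii} and {\bf iii} of the theorem.

\begin{lemma}\label{lem:opt}
Suppose that $\rho<\kappa$ and $q(\rho)=1$. If $c=0$, there is a problem satisfying the hypotheses of Theorem~\ref{th:main}, with the same $f$, $c$, $\beta$ and $\kappa$, for which the method fails to converge from a point at distance $\rho$ from the solution. If $c>0$ and $\omega>1$, then replacing $\omega$ by $1$ strictly increases $r$.
\end{lemma}
\begin{proof}
Since $q(\rho)$ is positive, so is its denominator, that is, $\beta g(\rho)<1$.

Let $c=0$. On $(-\kappa,\kappa)$ consider the odd function $h(x)=x/\beta-\int_0^xg(|s|)\,ds$, with $x_*=0$. Then $h(0)=0$, $h'(0)=1/\beta$, and \eqref{eq:maj} holds for $h$ with equality. Its iteration map $G$ is odd, and
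\[
G(\rho)=\frac{\rho h'(\rho)-h(\rho)}{h'(\rho)}=-\frac{\beta e(\rho)}{1-\beta g(\rho)}=-\rho\,q(\rho)=-\rho .
\]
So the iterates starting at $\rho$ alternate between $\rho$ and $-\rho$.

Let $c>0$ and $\omega>1$. Then $L(\rho)>0$, so $\rho Q(\rho)+L(\rho)<q(\rho)=1$. By continuity, the inequalities $tQ(t)+L(t)<1$, $\beta g(t)<1$ and $t<\kappa$ persist for all $t$ slightly larger than $\rho$.
\end{proof}

\begin{lemma}\label{lem:uniq}
If $0<t:=\|y-x_*\|<\sigma$, then $\|F(y)\|>c$.
\end{lemma}
\begin{proof}
Integrating the bound $\|F'(x)-A\|\le g(\|x-x_*\|)$ from $x_*$ to $y$ gives $\|F(y)-w-A(y-x_*)\|\le d(t)$. By Pythagoras' theorem and \eqref{eq:dagger},
\[
\|F(y)\|\ge\|w+A(y-x_*)\|-d(t)\ge\sqrt{c^2+t^2/\beta^2}-d(t).
\]
We have $d(t)<t/\beta$ because $p(t)<1$, and $2d(t)\le tg(t)$ by \eqref{eq:ed}. Therefore
\[
[c+d(t)]^2\le c^2+c\,t\,g(t)+\frac{t\,d(t)}{\beta}=c^2+\frac{t^2}{\beta^2}\,p(t)<c^2+\frac{t^2}{\beta^2}.
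\]
The two displays give $\|F(y)\|>c$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
In view of Proposition~\ref{pr:scalar} and Lemmas~\ref{lem:opt} and~\ref{lem:uniq}, only {\bf i} remains. Suppose that $x_k$ is defined and $t_k:=\|x_k-x_*\|\le t_0$. By Lemma~\ref{lem:step} and the monotonicity of $Q$ and $L$ (or by $G(x_*)=x_*$, if $t_k=0$), the point $x_{k+1}$ is defined and
\[
t_{k+1}\le Q(t_0)t_k^2+L(t_0)t_k\le q(t_0)\,t_k .
\]
Since $q(t_0)<1$, induction shows that the whole sequence is defined, stays in $B(x_*,r)$ and satisfies \eqref{eq:rate}, and that $t_k\le q(t_0)^kt_0\to0$.
\end{proof}

\section{Special cases}\label{sec:special}
We now apply Theorem~\ref{th:main} with $\omega=1$ to the two majorant functions considered in \cite{FGO}. As before, $F'(x_*)$ has full rank and $F'(x_*)^TF(x_*)=0$.

\subsection{Convergence under a Lipschitz condition}
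Let $F'$ be Lipschitz continuous on $B(x_*,\kappa)$ with constant $K>0$, and let $c\beta^2K<1$. Then $f(t)=Kt^2/2-t$ satisfies \eqref{eq:maj} and {\bf h1}--{\bf h3}, and the theorem holds with
\begin{gather*}
Q(t)=\frac{\beta K}{2(1-\beta Kt)},\qquad L(t)=\frac{c\beta^2K}{1-\beta Kt},\\
r=\min\Big\{\kappa,\ \frac{2(1-c\beta^2K)}{3\beta K}\Big\},\qquad
\sigma=\min\Big\{\kappa,\ \frac{2(1-c\beta^2K)}{\beta K}\Big\}.
\end{gather*}
The convergence radius in \cite[Theorem~18]{FGO} has $\sqrt2\,c$ in place of $c$. Two examples with $\Omega=\mathbb R$, $x_*=0$ and $\beta=K=1$ mark the limits of Theorem~\ref{th:main}.

\begin{remark}
No value $\omega<1$ is admissible. For $F(x)=(x,\,c+x^2/2)^T$ one finds $G(x)=x(x^2/2-c)/(1+x^2)$, so $G'(0)=-c$. If $c>1$, an orbit can converge to $0$ only by landing on it, which happens for only countably many starting points. Yet for $\omega<1$ condition {\bf h3} would allow some $c>1$.
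\end{remark}

\begin{remark}
A solution of \eqref{eq:p} means a global minimizer, as it does in the proof of \cite[Lemma~17]{FGO}, which uses $\|F(y)\|=c$. The ball $B(x_*,\sigma)$ may contain other stationary points, and even other local minimizers. For $F(x)=\int_0^x\max\{1-s,0\}\,ds$ and $R=2$ we have $\sigma=2$, while $F$ is constant on $[1,\infty)$.
\end{remark}

\subsection{Convergence under Smale's condition}
Let $F$ be analytic and, following Smale \cite{Smale}, put $\gamma:=\sup_{j\ge2}\|F^{(j)}(x_*)/j!\|^{1/(j-1)}$. Suppose that $0<\gamma<\infty$ and $\alpha:=c\beta^2\gamma<1/2$. Take $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$. This function satisfies {\bf h1}--{\bf h3}, with $D^+f'(0)=2\gamma$. For $t=\|x-x_*\|<\kappa$, the Taylor series of $F'$ at $x_*$ bounds the left side of \eqref{eq:maj} by
\[
\sum_{j\ge2}j(\gamma t)^{j-1}(1-\tau^{j-1})=f'(t)-f'(\tau t).
\]
On $(0,\nu)$ the inequality $q(t)<1$ reads $(1+\beta)(\gamma t)^2-(2+3\beta-\alpha)\gamma t+1-2\alpha>0$. Hence Theorem~\ref{th:main} applies with
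\[
r=\min\bigg\{\kappa,\ \frac{2+3\beta-\alpha-\sqrt{(2+3\beta-\alpha)^2-4(1+\beta)(1-2\alpha)}}{2\gamma(1+\beta)}\bigg\}.
\]
This is the convergence radius of \cite[Theorem~20]{FGO}, again with $c$ in place of $\sqrt2\,c$.

\begin{thebibliography}{99}

\bibitem{DS} J.~E. Dennis, Jr. and R.~B. Schnabel. \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}. SIAM, Philadelphia, 1996.

\bibitem{DSh} J.-P. Dedieu and M. Shub. Newton's method for overdetermined systems of equations. \emph{Math. Comp.}, 69:1099--1115, 2000.

\bibitem{Wang} X. Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. \emph{IMA J. Numer. Anal.}, 20:123--134, 2000.

\bibitem{LZJ} C. Li, W.-H. Zhang and X.-Q. Jin. Convergence and uniqueness properties of Gauss--Newton's method. \emph{Comput. Math. Appl.}, 47:1057--1067, 2004.

\bibitem{CL} J. Chen and W. Li. Convergence of Gauss--Newton's method and uniqueness of the solution. \emph{Appl. Math. Comput.}, 170:686--705, 2005.

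\bibitem{FGO} O.~P. Ferreira, M.~L.~N. Gon\c calves and P.~R. Oliveira. Local convergence analysis of Gauss--Newton's method under majorant condition. arXiv:1003.5004, 2010. Journal version: \emph{J. Complexity}, 27:111--125, 2011. Statements and numbering are cited from the arXiv version.

\bibitem{Stewart} G.~W. Stewart. On the continuity of the generalized inverse. \emph{SIAM J. Appl. Math.}, 17:33--45, 1969.

\bibitem{Wedin} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.

\bibitem{FGO2} O.~P. Ferreira, M.~L.~N. Gon\c calves and P.~R. Oliveira. Local convergence analysis of inexact Gauss--Newton like methods under majorant condition. \emph{J. Comput. Appl. Math.}, 236:2487--2498, 2012.

\bibitem{SV} S. Salzo and S. Villa. Convergence analysis of a proximal Gauss--Newton method. arXiv:1103.0414, 2011.

\bibitem{Gon} M.~L.~N. Gon\c calves. Local convergence of the Gauss--Newton method for injective-overdetermined systems of equations under a majorant condition. \emph{Comput. Math. Appl.}, 2013. arXiv:1201.1265.

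\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, second edition. SIAM, Philadelphia, 2002.

\bibitem{Fer} O.~P. Ferreira. Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle. \emph{IMA J. Numer. Anal.}, 29:746--759, 2009.

\bibitem{Smale} S. Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics}, pages 185--196. Springer, New York, 1986.

\end{thebibliography}
\end{document}
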